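\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\BDR}{\epsilon\mathrm{BDR}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}

\title{A short proof of online mFDR control and power\\ for multi-armed bandit testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Yang, Ramdas, Jamieson and
Wainwright on sequences of bandit experiments run at levels chosen by an
online false discovery rate procedure. The theorem states that the modified
false discovery rate is controlled at all times, and that good alternatives
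are discovered with high probability. Its original proof passes through a
gap-dependent sample complexity bound. We replace that analysis by three
observations: (i) one concentration event per experiment serves for both
claims; (ii) on this event, the stopping rule certifies its own output; and
(iii) termination follows by taking a limit along a pair of arms that is
selected infinitely often. The only result quoted without proof is Ville's
inequality. An appendix, not needed for the theorem, recovers the sample
complexity bound from the same event.
\end{abstract}

\section{Introduction}

An organization that repeatedly compares a default option with several
alternatives would like few of its changes to be mistakes, and would like to
find a good alternative whenever there is one. The MAB-LORD procedure of Yang
et al.~\cite{YRJW17} pursues both goals. Each experiment is run by a
multi-armed bandit (MAB) algorithm, at a confidence level supplied by the
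online testing rule LORD~\cite{JM18}. Their Theorem~1 bounds the modified false
discovery rate (mFDR) from above and the best-arm discovery rate from below.

The original proof, which is the only proof of the whole theorem that we know
of, has three components. (1) First, the $p$-values are shown to be always
valid, with a separate argument at the bandit's stopping time. (2) Second, mFDR
control is imported from the theory of generalized
$\alpha$-investing~\cite{FS08,AR14}. (3) Third, the success of the bandit
algorithm is deduced from a bound on its sample complexity. This is by far the
longest component. It counts the rounds in which various arms can lead, by
means of a lemma, a claim and three auxiliary
propositions~\cite[Appendix~C]{YRJW17}.

Short treatments of the first two components are known, and we claim no novelty
for them. One can control a $p$-value over all times at once~\cite{JJ18,XWR21},
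and then compare the sum of the test levels with the number of
rejections~\cite[Theorem~2]{RYWJ17}. Our contribution is to remove the third
component. If a non-null experiment ran forever, the same leader and challenger
would be selected infinitely often. Their confidence intervals would shrink to
points, the leader would have to be a best arm, and the stopping test would be
passed. Shrinking intervals already appear in~\cite[Section~5.2]{YRJW17}, in a
termination argument written out for null experiments. By fixing a recurring
pair, and working on the event that also guarantees a correct output, we obtain
the power bound without counting any samples.

Section~\ref{SecSetup} describes the model, and Section~\ref{SecProc} states the
procedure and its guarantees. The proofs occupy Section~\ref{SecProofs}.
Section~\ref{SecDisc} explains why the hypotheses are needed, and
Appendix~\ref{SecSample} treats sample complexity.

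\section{Formal setup}
\label{SecSetup}

We consider independent experiments $j=1,2,\dots$, and omit the index $j$ when
discussing just one of them. An experiment has a control arm $0$ and
alternatives $1,\dots,K$, where $K=K(j)\ge1$. Successive pulls of arm $i$
reveal i.i.d.\ rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$, and
$\hmu_{i,n}$ is the average of the first $n$ of them. The rewards are
sub-Gaussian with scale $1$, in the sense that
\begin{equation}\label{EqSubG}
\EE\, e^{\lambda(X_{i,1}-\mu_i)}\le e^{\lambda^2/4}
\qquad\text{for all }\lambda\in\mathbb{R}.
\end{equation}
This includes all rewards with values in $[0,1]$. The constant in the exponent
is not spelled out in~\cite{YRJW17}. We show in Section~\ref{SecDisc} that $1/4$
is the largest constant for which their theorem is true. If the bound
in~\eqref{EqSubG} is $e^{\sigma^2\lambda^2/2}$ instead, then by rescaling the
theorem holds with the radius~\eqref{EqRadius} below multiplied by
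$\sigma\sqrt2$.

Fix a precision $\epsilon\ge0$, and let $\star\in\{1,\dots,K\}$ be an
alternative with the largest mean. The null hypothesis is
\[
H_0:\quad \mu_\star\le\mu_0+\epsilon .
\]
Let $\HH_0(J)$ and $\HH_1(J)$ be the sets of null and non-null experiments
among the first $J$, and let $R_j$ indicate that experiment $j$ rejects its
null. Let $D_j$ be the event that $R_j=1$ and that experiment $j$ returns an arm
$i_b$ with $\mu_{i_b}\ge\mu_\star-\epsilon$ and $\mu_{i_b}\ge\mu_0+\epsilon$.
The two quantities of interest are
\[
\mFDR(J):=\frac{\EE\sum_{j\in\HH_0(J)}R_j}{\EE\sum_{j\le J}R_j+1}
\qquad\text{and}\qquad
\BDR(J):=\frac{\sum_{j\in\HH_1(J)}\PP(D_j)}{|\HH_1(J)|},
\]
the second being defined when $\HH_1(J)$ is non-empty.

\section{The procedure and its guarantees}
\label{SecProc}

The $p$-values, the sampling algorithm and the testing procedure in this section
are those of~\cite{YRJW17}.

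\subsection{Confidence bounds and $p$-values}

For $\delta>0$, define the radius
\begin{equation}\label{EqRadius}
\varphi_n(\delta):=\sqrt{\frac{a+3\log a+\frac32\log\log(en)}{n}},
\qquad\text{where } a=\log\frac1{\min\{\delta,0.1\}} .
\end{equation}
We have built into the definition the cap at $0.1$
from~\cite[equation~(4)]{YRJW17}. The radius is continuous and non-increasing in
$\delta$, and tends to $0$ as $n\to\infty$. If arm $i$ has been pulled $n_i(t)$
times by round $t$, we write $\hmu_i(t):=\hmu_{i,n_i(t)}$ and
\[
\LCB_i(t;\delta):=\hmu_i(t)-\varphi_{n_i(t)}(\tfrac{\delta}{2K}),\qquad
\UCB_i(t;\delta):=\hmu_i(t)+\varphi_{n_i(t)}(\tfrac{\delta}{2}).
\]
We drop the arguments when they are clear. The $p$-values are
\[
P_{i,t}:=\sup\{\gamma\in(0,1]:\LCB_i(t;\gamma)\le\UCB_0(t;\gamma)+\epsilon\},
\qquad P_t:=\min_{s\le t}\ \min_{1\le i\le K}P_{i,s}.
\]
Fix $\delta\in(0,1)$. Continuity and monotonicity of the radius give,
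respectively,
\begin{align}
\LCB_i(t;\delta)<\UCB_0(t;\delta)+\epsilon&\quad\Longrightarrow\quad
P_{i,t}>\delta,\label{EqAccept}\\
\LCB_i(t;\delta)>\UCB_0(t;\delta)+\epsilon&\quad\Longrightarrow\quad
P_{i,t}\le\delta.\label{EqReject}
\end{align}

Our analysis uses a single event, which depends on the reward sequences but not
on the order in which they are revealed. Let $\good(\delta)$ be the event that,
for all $n\ge1$,
\begin{equation}\label{EqGood}
|\hmu_{i,n}-\mu_i|<\varphi_n(\tfrac{\delta}{2K})\ \text{ for }0\le i\le K,
\qquad
\mu_i-\hmu_{i,n}<\varphi_n(\tfrac{\delta}{2})\ \text{ for }i\in\{0,\star\}.
\end{equation}

\begin{proposition}\label{PropGood}
For every $\delta\in(0,1)$, we have $\PP(\good(\delta))\ge1-\delta$.
\end{proposition}

\noindent The proof, in Section~\ref{SecProofGood}, takes the place of the
citation of~\cite[Theorem~8]{KCG16} in the original argument. The inequality
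quoted there would only give $1-2\delta$ for our event, so we derive a version
with a spare factor of two.

\subsection{Adaptive sampling with a control arm}

The sampling rule is a variant of LUCB~\cite{KTAS12,SJR17}. Ties are broken by
any fixed rule.

\paragraph{Algorithm 1 (confidence $\delta$, precision $\epsilon$).}
Pull every arm once. In round $t=1,2,\dots$, compute
\[
h_t\in\arg\max_{0\le i\le K}\hmu_i(t),\qquad
\ell_t\in\arg\max_{i\ne h_t}\UCB_i(t),\qquad
u_t\in\arg\max_{i\ne0}\UCB_i(t).
\]
Stop and return $0$ if
\begin{equation}\label{S0}\tag{S0}
\LCB_0(t)>\UCB_i(t)-\epsilon\quad\text{for all }i\ne0 .
\end{equation}
Otherwise, stop and return $h_t$ if
\begin{equation}\label{S1}\tag{S1}
\LCB_{h_t}(t)>\UCB_{\ell_t}(t)-\epsilon
\quad\text{and}\quad
\LCB_{h_t}(t)>\UCB_0(t)+\epsilon .
\end{equation}
If neither test is passed, pull each arm of $\{h_t,\ell_t\}$ once when
$\epsilon=0$, and each arm of $\{0,u_t,h_t,\ell_t\}$ once when $\epsilon>0$.

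\medskip
Let $T(\delta)\le\infty$ be the round in which the algorithm stops. The next
statement is deterministic.

\begin{proposition}\label{PropRun}
Let $\delta\in(0,1)$. On the event $\good(\delta)$, the following hold.
\begin{enumerate}[(a)]
\item If $H_0$ is true, then $P_t>\delta$ in every round, whatever the sampling
rule.
\item Suppose that $H_0$ is false and, if $\epsilon=0$, that the best arm is
unique. Then $T(\delta)<\infty$, $P_{T(\delta)}\le\delta$, and the returned arm
satisfies $\mu_{i_b}\ge\mu_\star-\epsilon$ and $\mu_{i_b}>\mu_0+\epsilon$.
\end{enumerate}
\end{proposition}

\noindent This is proved in Section~\ref{SecProofRun}.

\subsection{Combining the bandit with online FDR control}

\paragraph{Procedure MAB-LORD.}
Fix a target level $\alpha$, an initial wealth $W(0)\in(0,\alpha)$, positive
numbers $\gamma_1,\gamma_2,\dots$ with sum $1$, and a truncation time
$M\in\{1,2,\dots\}\cup\{\infty\}$. For $j=1,2,\dots$, do the following.
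\begin{enumerate}
\item Let $\tau_j$ be the index of the last rejection before $j$, or $0$ if there
is none. Set $\alpha_j:=\gamma_{j-\tau_j}W(\tau_j)$.
\item Run Algorithm~1 at confidence $\alpha_j$ until round
$T_j:=\min\{T(\alpha_j),M\}$. Set $R_j:=1$ if $P_{T_j}\le\alpha_j$, and $R_j:=0$
otherwise.
\item Set $W(j):=W(j-1)-\alpha_j+R_j(\alpha-W(0))$.
\end{enumerate}
As in~\cite{JM18}, we index the wealth so that $W(j)$ is its value after test
$j$. A run with $T_j=\infty$ returns no arm and is recorded as $R_j=0$, so that
the recursion defines all later experiments. This convention plays no role when
every run terminates.

\begin{theorem}[Yang et al.~{\cite[Theorem~1]{YRJW17}}]\label{ThmMain}
\leavevmode
\begin{enumerate}[(a)]
\item For every $M$ and every $J$, MAB-LORD satisfies $\mFDR(J)\le\alpha$.
\item Let $M=\infty$. If $\epsilon=0$, suppose that each non-null experiment has
a unique best arm. Then $\PP(D_j\mid R_1,\dots,R_{j-1})\ge1-\alpha_j$ for every
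non-null $j$, and hence
\[
\BDR(J)\ge\frac{\EE\sum_{j\in\HH_1(J)}(1-\alpha_j)}{|\HH_1(J)|}.
\]
\end{enumerate}
\end{theorem}

The last bound is printed in~\cite{YRJW17} without the expectation, which is
needed because the levels $\alpha_j$ are random. Uniqueness of the best arm is
assumed in~\cite[Section~3.2]{YRJW17}. We use it only when $\epsilon=0$, where it
cannot be dropped.

\section{Proofs}
\label{SecProofs}

\subsection{Proof of Proposition~\ref{PropGood}}
\label{SecProofGood}

Fix an arm $i$ and a sign, and let $S_n:=\pm n(\hmu_{i,n}-\mu_i)$. We claim that
\begin{equation}\label{EqLIL}
\PP\big(S_n\ge n\varphi_n(\eta)\text{ for some }n\ge1\big)\le\eta/2
\qquad\text{for all }\eta>0 .
\end{equation}
The proposition follows from this claim. Indeed, the two conditions at level
$\delta/2$ in~\eqref{EqGood} imply two of the $2K+2$ one-sided conditions at level
$\delta/(2K)$. A union bound therefore gives
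$\PP(\good(\delta)^c)\le2\cdot\frac{\delta}{4}+2K\cdot\frac{\delta}{4K}=\delta$.

We prove~\eqref{EqLIL} by the standard method of using one linear boundary on
each geometric epoch~\cite{JMNB14,KCG16}, tuned to the center of the epoch as in
Howard et al.~\cite{HRMS21}. Ville's inequality~\cite{V39} states that a
nonnegative supermartingale starting at $1$ ever reaches $z>0$ or more with
probability at most $1/z$. By~\eqref{EqSubG}, it applies to
$\exp(\lambda S_n-\lambda^2n/4)$ for every $\lambda$.

We may assume that $\eta\le0.1$, so that $a:=\log(1/\eta)>2.3$. Put
$x:=a+3\log a$ and $c:=1-1/(4a^2)$. For an integer $k\ge0$, let
\[
b_k:=x+\tfrac32\log(1+2k/a),\qquad m:=e^{(2k+1)/a},\qquad
\lambda:=2\sqrt{cb_k/m}.
\]
Epoch $k$ consists of those $n$ with $2k/a\le\log n<(2k+2)/a$. For such $n$, we
have $n\varphi_n(\eta)\ge\sqrt{nb_k}$ and
\[
\frac{n+m}{2\sqrt{nm}}=\cosh\Big(\frac12\log\frac nm\Big)
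\le\cosh\frac1{2a}\le\frac1{\sqrt c},
\]
because $1/\cosh^2y=1-\tanh^2y\ge1-y^2$. So if $S_n\ge n\varphi_n(\eta)$, then
\[
\lambda S_n\ge 2b_k\sqrt{cn/m}\ge cb_k\,\frac{n+m}{m}=cb_k+\frac{\lambda^2n}{4}.
\]
By Ville's inequality, this happens somewhere in epoch $k$ with probability at
most $e^{-cb_k}$. Now $x\le(1+3/e)a\le a^2$ gives $cx\ge x-\frac14$, and also
$\frac32c\ge1.4$. Comparing the sum with an integral, we obtain
\[
\sum_{k\ge0}e^{-cb_k}\le e^{1/4-x}\sum_{k\ge0}(1+2k/a)^{-1.4}
\le\eta\cdot\frac{e^{1/4}(1+1.25a)}{a^3}.
\]
The last fraction decreases in $a$ and is less than $0.41$ at $a=2.3$, which
proves~\eqref{EqLIL}.\qed

\subsection{Proof of Proposition~\ref{PropRun}}
\label{SecProofRun}

On $\good(\delta)$, we have in every round
\begin{equation}\label{EqCover}
\LCB_i<\mu_i\ \text{ for all }i,\qquad \mu_0<\UCB_0,\qquad \mu_\star<\UCB_\star .
\end{equation}
Moreover, by~\eqref{EqGood}, if arm $i$ is pulled infinitely often then
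$\hmu_i$, $\LCB_i$ and $\UCB_i$ all converge to $\mu_i$.

Under $H_0$, we get $\LCB_i<\mu_i\le\mu_0+\epsilon<\UCB_0+\epsilon$ for every
$i\ne0$ in every round. Part~(a) follows from~\eqref{EqAccept}. For part~(b),
assume that $\mu_\star>\mu_0+\epsilon$.

\paragraph{The algorithm stops.}
Suppose that it does not. Then some pair $(h,\ell)$ equals $(h_t,\ell_t)$ in
infinitely many rounds, and both of its arms are pulled infinitely often. In
these rounds,
\[
\hmu_h\ge\hmu_\ell\qquad\text{and}\qquad
\mu_\star<\UCB_\star\le\max\{\UCB_h,\UCB_\ell\}.
\]
Passing to the limit gives $\mu_h=\max\{\mu_h,\mu_\ell\}\ge\mu_\star$. Thus $h$ is
a best arm, and in particular $h\ne0$. It follows that
\[
\LCB_h-\UCB_\ell+\epsilon\ \longrightarrow\ \mu_\star-\mu_\ell+\epsilon>0,
\]
where for $\epsilon=0$ we use the uniqueness of the best arm. So the first
inequality of~\eqref{S1} holds in all but finitely many of these rounds. If
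$\epsilon=0$, it implies the second, since $\UCB_0\le\UCB_\ell$. If $\epsilon>0$,
the control is pulled in every round, so
$\LCB_h-\UCB_0\to\mu_\star-\mu_0>\epsilon$. In both cases~\eqref{S1} holds in some
round, a contradiction.

\paragraph{The output is correct.}
Test~\eqref{S0} is never passed, because
$\LCB_0<\mu_0<\mu_\star-\epsilon<\UCB_\star-\epsilon$. Hence the algorithm stops
through~\eqref{S1}. Write $(h,\ell)$ for the pair in the final round, so that
$i_b=h$. By~\eqref{S1} and~\eqref{EqCover},
\[
\mu_h>\LCB_h>\UCB_0+\epsilon>\mu_0+\epsilon .
\]
In particular $h\ne0$, and~\eqref{EqReject} gives $P_{T(\delta)}\le\delta$.
Finally, either $h=\star$ or
\[
\mu_h>\LCB_h>\UCB_\ell-\epsilon\ge\UCB_\star-\epsilon>\mu_\star-\epsilon ,
\]
which completes the proof.\qed

\subsection{Proof of Theorem~\ref{ThmMain}}

The level $\alpha_j$ is a function of $R_1,\dots,R_{j-1}$, and the rewards of
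experiment $j$ are independent of these variables. Conditionally on them, we may
therefore apply Propositions~\ref{PropGood} and~\ref{PropRun} with
$\delta=\alpha_j$. The levels are positive by~\eqref{EqWealth} below, and the
conditional bounds that we need are trivial if $\alpha_j\ge1$.

\paragraph{Proof of part (a).}
No rejection occurs strictly between $\tau_j$ and $j$. By induction on $j$,
\begin{equation}\label{EqWealth}
W(j)\ge W(\tau_j)\,(1-\gamma_1-\dots-\gamma_{j-\tau_j})>0 .
\end{equation}
Summing the wealth updates and using $W(J)>0$ gives
\[
\sum_{j\le J}\alpha_j\le W(0)+(\alpha-W(0))\sum_{j\le J}R_j
\le\alpha\Big(1+\sum_{j\le J}R_j\Big).
\]
For null $j$, the two propositions give
$\EE[R_j\mid R_1,\dots,R_{j-1}]\le\alpha_j$. Therefore
\[
\EE\sum_{j\in\HH_0(J)}R_j\le\EE\sum_{j\le J}\alpha_j
\le\alpha\Big(1+\EE\sum_{j\le J}R_j\Big).
\]

\paragraph{Proof of part (b).}
For non-null $j$ and $M=\infty$, Proposition~\ref{PropRun}(b) shows that
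$\good(\alpha_j)$ implies $D_j$. Proposition~\ref{PropGood} then gives
$\PP(D_j\mid R_1,\dots,R_{j-1})\ge1-\alpha_j$. Take expectations and average over
$j\in\HH_1(J)$.\qed

\section{Discussion}
\label{SecDisc}

The proof of part~(a) uses no property of the sampling rule or of the time at
which an experiment is stopped. Neither part uses independence between the arms
of one experiment. The following examples account for the normalization and the
conventions that we made explicit.

First, the constant in~\eqref{EqSubG} cannot be increased. Take a single null
experiment whose arms are independent $N(0,\sigma^2)$ with $\sigma^2>1/2$, and let
$K\to\infty$. The largest first reward is $(1+o(1))\sigma\sqrt{2\log K}$ in
probability, whereas $\varphi_1(\frac{\alpha_1}{2K})=(1+o(1))\sqrt{\log K}$ and the
law of $\UCB_0(1)$ does not depend on $K$. By~\eqref{EqReject}, we have
$\PP(P_1\le\alpha_1)\to1$. So $\mFDR(1)\to1/2$ for any finite $M$, however small
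$\alpha$ is.

Second, ties can prevent termination. If $\epsilon=0$ and the rewards are the
constants $(\mu_0,\mu_1,\mu_2)=(0,1,1)$, then neither stopping test is ever passed
and no arm is returned. Thus part~(b) needs its uniqueness assumption. The
algorithm also runs forever in the null experiment with $K=1$ and constant
rewards satisfying $\mu_1=\mu_0+\epsilon$. The unconditional termination asserted
in~\cite[Proposition~2]{YRJW17} therefore fails in such boundary cases. Our proof
does not rely on it, although in practice one would truncate such a run.

\appendix
\section{Sample complexity from the same event}
\label{SecSample}

The original proof also yields a bound on
$T(\delta)$~\cite[Proposition~2]{YRJW17}. Theorem~\ref{ThmMain} does not need this
bound, but it too has a short proof on $\good(\delta)$. We use the familiar device
of charging each round to an under-sampled arm~\cite{KTAS12,JLQ17}.

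Let $g:=|\mu_\star-\mu_0-\epsilon|$, $\rho:=\min\{g,\epsilon\}$ and
$\Delta_i:=\mu_\star-\mu_i$. Set $d_0:=g$ and, for $i\notin\{0,\star\}$,
\[
d_i:=\begin{cases}\mu_0+\epsilon-\mu_i&\text{if $H_0$ is true},\\
\max\{\Delta_i,\rho\}&\text{if $H_0$ is false}.\end{cases}
\]
These are the effective gaps of~\cite{YRJW17} for the arms other than $\star$.

\begin{proposition}
Let $\delta\in(0,1)$, and suppose that $d_i>0$ for all $i\ne\star$. On
$\good(\delta)$, we have
\[
T(\delta)\le1+C\sum_{i\ne\star}d_i^{-2}\log\frac{2K\log(e+d_i^{-2})}{\delta}
\]
for a universal constant $C$. If $H_0$ is true, the returned arm is $0$.
\end{proposition}

\begin{proof}
Put $d_\star:=\min_{i\ne\star}d_i$ and $r_i:=\varphi_{n_i(t)}(\frac{\delta}{2K})$.
Call arm $i$ \emph{settled} in round $t$ if $r_i\le d_i/4$. By~\eqref{EqGood}, the
empirical mean and both confidence bounds of a settled arm are at distance less
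than $d_i/2$ from $\mu_i$. We show that the algorithm stops in any round in which
all arms due to be pulled are settled. Consider such a round, and drop the
index $t$.

\emph{Null case.} Here $d_i=\mu_0+\epsilon-\mu_i\ge d_0$ for all $i\ne0$,
including $i=\star$. If $0$ and $u$ are settled, then
$\LCB_0-\UCB_u+\epsilon>d_u-d_0/2-d_u/2\ge0$, so~\eqref{S0} holds. This covers
$\epsilon>0$. It also covers $h=0$, where we may take $u=\ell$. The remaining
case, $\epsilon=0$ and $h\ne0$, cannot occur. Indeed, a settled alternative has
$\UCB_i<\mu_0$, so $\UCB_\ell\ge\UCB_0>\mu_0$ would force $\ell=0$. We would then
have $\hmu_h<\mu_0-d_h/2\le\mu_0-d_0/2<\hmu_0$, contrary to the choice of $h$.
The output is $0$, because~\eqref{EqCover} rules out~\eqref{S1} in every round.

\emph{Non-null case.} Here $\rho\le d_i\le\max\{\Delta_i,\rho\}$ for $i\ne\star$.
For these arms, $\Delta_i<d_i$ therefore forces $d_i=\rho$.

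If $h=\star$, then $\LCB_h-\UCB_\ell>\Delta_\ell-d_\ell\ge-\epsilon$. For
$\epsilon=0$, this gives both inequalities of~\eqref{S1}. For $\epsilon>0$, the
control is settled, and $\LCB_h-\UCB_0>\Delta_0-g=\epsilon$ gives the second.

If $h\ne\star$, then $\mu_\star<\UCB_\star\le\UCB_\ell<\mu_\ell+d_\ell/2$. So
$\ell=\star$ or $d_\ell=\rho$, and in either case $d_\ell\le d_h$. Since
$\hmu_\ell\le\hmu_h$,
\[
\mu_\star<\UCB_\ell\le\LCB_h+r_h+r_\ell\le\LCB_h+d_h/2<\mu_h+d_h/2 .
\]
Hence $d_h=\rho$. In particular $\epsilon>0$, so the control is settled. The same
display now gives $\LCB_h>\UCB_\ell-\epsilon$ and
$\LCB_h>\mu_\star-g/2=\mu_0+g/2+\epsilon>\UCB_0+\epsilon$, which is~\eqref{S1}.

\emph{Counting.} Every round that does not stop thus pulls an unsettled arm. So
$T(\delta)-1$ is at most the number of pairs $(i,n)$ with
$\varphi_n(\frac{\delta}{2K})>d_i/4$. With $a=\log\max\{2K/\delta,10\}$, each such
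pair satisfies
\[
n<16d_i^{-2}\big(3a+\tfrac32\log\log(en)\big).
\]
Bounding $\log\log(en)$ by $\sqrt n$ gives $n=O(a^2d_i^{-4})$. Substituting this
back gives $n=O\big(d_i^{-2}\log(2K\log(e+d_i^{-2})/\delta)\big)$. Now sum over
$i$. The term for $\star$ equals one of the other terms, and is absorbed
into $C$.
\end{proof}

\end{document}
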